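\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LR}{\mathsf{LR}_{n,k}}
\newcommand{\TR}{\mathsf{TR}_{n,k}}
\DeclareMathOperator{\TAM}{TAM}
\DeclareMathOperator{\rk}{rank}

\title{\Large Universal Capacity Thresholds in Linear Associative Memory:\\
From Top-1 Retrieval to Sublinear Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

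\begin{document}
\maketitle

\begin{abstract}
Is the capacity of a linear associative memory special to Gaussian embeddings
and winner-take-all decoding? Barnfield, Kim, Nichani, Lee and Lu proved that
the threshold for a $d\times d$ matrix to rank each of $n$ Gaussian targets
first is $d^2=2n\log n$. We extend their theorem to non-Gaussian embeddings and
to every sublinear list size. For embeddings with centered i.i.d.\ entries of
finite fourth moment and any $1\le k=o(n)$, the sharp threshold for placing
every target among the top $k$ candidates is $d^2=2n\log(n/k)$. Above it, an
explicit memory meets the convex Tail-Average Margin criterion at every query.
Below it, no memory meets even the nonconvex rank criterion, and this direction
needs only a finite variance.

We also find the exact boundary of universality. When keys and targets share an
entry law $X$ of finite variance, the top-1 threshold is $2n\log n$ if and only
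if $t^4\,\P(|X|>t)=o(\log t)$.
\end{abstract}

\tableofcontents

\section{Introduction}

An associative memory receives a cue and must return the item stored with it.
The linear version goes back to correlation matrix memories \cite{Koh72}, and it
now serves as a basic model of factual recall in transformers
\cite{CDB24,NLB25}. Given keys $v_1,\dots,v_n\in\R^d$ and targets
$u_1,\dots,u_n\in\R^d$, a memory $W\in\R^{d\times d}$ answers query $i$ by
sorting the targets according to the scores
\[
s_{j,i}=u_j^\top Wv_i,\qquad j\in[n].
\]
Top-1 retrieval requires that target $i$ come first for every $i$.

Barnfield, Kim, Nichani, Lee and Lu \cite[Theorem~1]{BKNLL26} determined when
this is possible for independent Gaussian embeddings. With high probability a
suitable $W$ exists if $\liminf d^2/(n\log n)>2$, and none exists if
$\limsup d^2/(n\log n)<2$. They also introduced the \emph{Tail-Average Margin}
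(TAM), a convex sufficient condition for the correct target to lie in a list of
size $k$, and analyzed it when $k/n\to r\in(0,1)$. Their paper ends by asking
what happens when $k/n\to0$, and how far the theory extends beyond Gaussian
embeddings.

A short heuristic suggests one answer to both questions. Under the correlation
matrix memory (CMM) $W=\sum_l u_lv_l^\top$, the matched score is about
$d/\sqrt n$ times the standard deviation of a competing score. If the competing
scores are roughly Gaussian, the $k$th largest is about $\sqrt{2\log(n/k)}$
standard deviations. These quantities meet at
\begin{equation}\label{eq:law}
d^2=2n\log(n/k).
\end{equation}

There are three reasons to doubt this prediction. First, an optimized memory
need not produce Gaussian scores. With $\pm1$ targets, for instance, a sparse
output $Wv_i$ has no Gaussian tail of competitors. Second, the rank constraint
is nonconvex for $k>1$: each query may concede $k-1$ comparisons of its own
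choosing, by arbitrarily large amounts. Third, the vocabulary is shared, so a
few targets with very large entries can interfere with many queries. This leads
to the question studied here:

\begin{center}
\emph{For which list sizes and which embeddings is \eqref{eq:law} the true
threshold?}
\end{center}

\subsection{Summary of main results}

\paragraph{A universal threshold for every sublinear list.}
Theorem~\ref{thm:main} proves \eqref{eq:law} for all $1\le k=o(n)$ and all
centered entry laws with a finite fourth moment. Its Gaussian case with $k=1$ is
Theorem~1 of \cite{BKNLL26}. We prove achievability for TAM and impossibility
for the rank criterion, so the convex relaxation loses nothing to leading order.
Impossibility holds under a finite variance alone. Thus no fixed entry law of
finite variance improves on the Gaussian constant.

\paragraph{A necessary and sufficient tail condition.}
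Theorem~\ref{thm:tail} shows that, for a common entry law $X$, the top-1
threshold is $2n\log n$ exactly when $t^4\P(|X|>t)=o(\log t)$. The same
criterion decides whether \eqref{eq:law} holds for $k=\lceil n^\vartheta\rceil$
with $\vartheta<1/2$. For example, Student entries with more than two degrees of
freedom have the Gaussian top-1 threshold if and only if they have at least
four.

\paragraph{A spread dual certificate.}
The converse uses a weighted average of competitors that reproduces slightly
more than the average signal. We arrange that any $k$ competitors of a query
carry negligible weight, and we bound the weighted second moment of the scores
uniformly in $W$. One certificate then handles every choice of conceded
comparisons.

\subsection{Related work}

\paragraph{Storage capacity.}
Nichani, Lee and Bietti \cite{NLB25} showed that CMM succeeds once $d^2/n$
exceeds a power of $\log n$. The sharp Gaussian constant was proved in
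\cite{BKNLL26} and predicted independently by Giorlandino, Goldt and Maillard
\cite{GGM26}. The latter also prove a rank-constrained threshold for a decoupled
model, together with its achievability for a shared vocabulary. Lee, Iman and
Ahn \cite{LIA26} supply the matching converse and find the largest fraction of
associations that can be recalled above capacity. These sharp results all
concern Gaussian embeddings and top-1 decoding. For $k/n\to r\in(0,1)$, the
critical value $\alpha_c(r)$ of $n/d^2$ for vanishing average TAM loss is
computed in \cite{BKNLL26}. It satisfies $1/\alpha_c(r)\sim2\log(1/r)$ as
$r\to0$, in agreement with \eqref{eq:law}. That analysis keeps $r$ fixed and
does not give a converse for the rank criterion.

\paragraph{Universality.}
The separability threshold of the perceptron is distribution-free \cite{Cov65}.
Universality has also been studied for its training loss \cite{GKLSZ22} and for
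ellipsoid fitting \cite{KS26}. In those problems a sample supplies one
constraint, whereas here every target takes part in every query.
Theorem~\ref{thm:tail} is analogous in form to the criterion
$t^4\P(|X|>t)\to0$ of Lee and Yin \cite{LY14} for edge universality of Wigner
matrices. We do not use their result.

\paragraph{Repair schemes and dual certificates.}
Both halves of our proof build on \cite{BKNLL26}. From there we take the repair
of CMM on reserved coordinates, the separation of queries from competitors, and
the least-squares vectors on which the certificate is centered. Repeating the
repair on shrinking blocks follows the multiscale perceptron algorithms of Kim
and Roche \cite{KR98} and Abbe, Li and Sly \cite{ALS22}. We replace the Gaussian
half-space weights of \cite{BKNLL26} by Riesz products, a classical device, and
truncate them as likelihood ratios are truncated in channel resolvability
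\cite{HV93}. The uniform lower bounds in Lemma~\ref{lem:trunc} use the
small-ball method \cite{KM15}.

\subsection*{Notation}

Throughout, $L=\log(n/k)\to\infty$ and $x_+=\max\{x,0\}$. We abbreviate ``with
probability tending to one'' by w.h.p. Inequalities are asserted for all
sufficiently large $n$. The constant $C$ may change between lines and may depend
on the entry laws and on fixed parameters. All constants and $o(\cdot)$ terms are
uniform in running indices and in $W$. Scalar functions act on vectors
entrywise. Appendix~\ref{app:tools} states the external inequalities we use.

\section{Top-$k$ retrieval: the universal threshold}\label{sec:main}

Fix real random variables $X$ and $Y$ with mean zero and variance one. The
entries of the targets are copies of $X$, those of the keys are copies of $Y$,
and all are independent. Let $\TAM_k(x)$ be the average of the $k$ largest
entries of a vector $x$, and put
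\[
\rk_i(W)=1+\#\{j\ne i:s_{j,i}\ge s_{i,i}\},\qquad
m_i(W)=s_{i,i}-\TAM_k\bigl((s_{j,i})_{j\ne i}\bigr).
\]
The events of list retrieval and TAM retrieval are
\[
\LR=\{\exists W:\ \rk_i(W)\le k\text{ for all }i\},\qquad
\TR=\{\exists W:\ m_i(W)>0\text{ for all }i\}.
\]
We have $\TR\subseteq\LR$, and for $k=1$ both are the event of perfect top-1
retrieval.

\begin{theorem}[Universal top-$k$ threshold]\label{thm:main}
Let $n,d\to\infty$ and $1\le k=o(n)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\E X^4+\E Y^4<\infty$ and $\liminf\frac{d^2}{n\log(n/k)}>2$, then
$\P(\TR)\to1$.
\item If $\limsup\frac{d^2}{n\log(n/k)}<2$, then $\P(\LR)\to0$.
\end{enumerate}
\end{theorem}

The theorem also identifies the shortest list that a memory of a given size can
guarantee.

\begin{corollary}[Optimal worst-case rank]
Suppose that $\E X^4+\E Y^4<\infty$, $n\to\infty$ and $d^2/n\to\infty$. Let
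$R^\star=\min_W\max_i\rk_i(W)$ and $\ell=\min\{d^2/(2n),\log n\}$. Then
$\ell^{-1}\log(n/R^\star)\to1$ in probability.
\end{corollary}

\begin{proof}
Fix $\eps\in(0,1)$. Part (i) gives $R^\star\le\lceil ne^{-(1-\eps)\ell}\rceil$
w.h.p. Now let $k=\lfloor ne^{-(1+\eps)\ell}\rfloor$. If $k\ge1$, then
$\ell=d^2/(2n)$ and part (ii) gives $R^\star>k$ w.h.p. If $k=0$, that inequality
is trivial.
\end{proof}

Section~\ref{sec:prep} isolates the properties of the embeddings that we need.
The two directions are then proved in Sections~\ref{sec:ach} and~\ref{sec:imp}.

\subsection{Truncated targets and regular keys}\label{sec:prep}

A memory can ignore coordinates, so both retrieval probabilities are
nondecreasing in $d$. We may therefore work at the scale $d^2\asymp nL$, where
\begin{equation}\label{eq:scale}
\sqrt n\le d\le C\sqrt{n\log n},\qquad n=d^{2+o(1)}.
\end{equation}
Both events are also unchanged if each key is multiplied by its own positive
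scalar, or if all targets undergo a common translation and positive dilation.
Each of these operations applies an increasing affine map to the scores of a
query.

\begin{definition}[Admissible entries]
A sequence of random variables $Z=Z_n$ is \emph{admissible} if $\E Z=0$,
$\E Z^2=1$, $|Z|\le\sqrt d$, and $Z\to X$ in distribution.
\end{definition}

The keys enter only through four deterministic conditions on a family
$(v_i)_{i\in\cI}$ of size $N\asymp n$, with constants $c_0,C_0>0$:
\begin{enumerate}[label=(K\arabic*),leftmargin=3.5em,itemsep=2pt]
\item $\|v_i\|^2=d$ for all $i$, and $\max_{i\ne l}|v_i^\top v_l|=o(d)$;
\item $\|N^{-1}\sum_iv_iv_i^\top-I_d\|_\op=o(1)$;
\item $N^{-1}\sum_i(z^\top v_i)_+\ge c_0\|z\|$ for all $z\in\R^d$;
\item $N^{-1}\sum_i|z^\top v_i|^3\le C_0\|z\|^3$ for all $z\in\R^d$.
\end{enumerate}
When random keys satisfy these conditions w.h.p., we fix deterministic rates for
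the $o(\cdot)$ terms and condition on the keys.

Let $\eta=\eta_n\to0$ and $b=\eta\sqrt d$. Call $v\in\R^d$ \emph{bounded} if
$\|v\|_\infty\le b$, and \emph{typical} if in addition
$\bigl|\|v\|^2/d-1\bigr|\le2\eta$.

\begin{lemma}[Truncation]\label{lem:trunc}
If $\eta\to0$ sufficiently slowly, the following hold.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item A given key or target is typical w.h.p. Let $X_b$ be $X$ conditioned on
$|X|\le b$, with mean $\mu$ and variance $\sigma^2$. Then $\mu\sqrt d\to0$,
$\sigma\to1$, and $(X_b-\mu)/\sigma$ is admissible.
\item If its entry law has a finite third moment, a key or target conditioned to
be bounded is typical with probability $1-o(1/n)$.
\item Take $N\asymp n$ independent keys conditioned to be typical, and rescale
them to norm $\sqrt d$. They satisfy \textup{(K1)--(K3)} w.h.p., with $c_0$
depending only on the law of $Y$. If $\E|Y|^3<\infty$, they also satisfy
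\textup{(K4)} w.h.p.
\item Take $N'\asymp n$ independent vectors $u_j$ with i.i.d.\ admissible
entries. There is $c_1>0$ such that, w.h.p., every $y\in\R^d$ has
$u_j^\top y\ge c_1\|y\|$ for at least $c_1N'$ indices $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:trunc}.
\end{proof}

To \emph{standardize} the targets will mean to replace every $u_j$ by
$(u_j-\mu\one)/\sigma$. Both directions also use a bounded substitute for the
identity function.

\begin{lemma}[Clipping]\label{lem:clip}
Let $Z$ be admissible and $\delta>0$. There are a constant $K$ and functions
$f=f_n$ with
\[
|f|\le K,\qquad \E f(Z)=0,\qquad \E[Zf(Z)]=1,\qquad \E f(Z)^2\le1+\delta.
\]
\end{lemma}

\begin{proof}
Let $h(x)$ be the point of $[-K_0,K_0]$ nearest to $x$, and set
$f=(h-\E h(Z))/\E[Zh(Z)]$. The variance of $h(Z)$ is at most one. The
denominator is at least $\E h(Z)^2$, whose limit $\E h(X)^2$ is arbitrarily
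close to one when $K_0$ is large.
\end{proof}

\subsection{Achievability by repeated sparse repair}\label{sec:ach}

We store all associations in a clipped CMM on most of the target coordinates.
The remaining coordinates are used in rounds, each of which compensates for the
errors of the round before. Several rounds are used because $L$ may grow
arbitrarily slowly while all $n$ queries must succeed.

Suppose that $d^2/(nL)\to c\in(2,\infty)$ and that the target entries are
admissible. Choose $\delta\in(0,1/10)$ so small that
\[
c'\tau_0^2>2,\qquad\text{where}\quad
c'=c\,\frac{(1-\delta)^3}{(1+\delta)^2},\quad\tau_0=1-8\delta,
\]
and take $f$ from Lemma~\ref{lem:clip}. Set $\gamma_t=\delta2^{-t}$ for
$t\ge0$, $\tau_t=\gamma_t$ for $t\ge1$, and
\[
T=\min\{t\ge1:4^tL\ge\log n\}.
\]
Select disjoint blocks of target coordinates of sizes
$d_0=\lfloor(1-\delta)d\rfloor$ and $d_t=\lfloor\gamma_td\rfloor$ for
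$1\le t\le T$. Since $2^T\le2\sqrt{\log n}$, every block has size at least
$d/\log n$. Write $u_j^t$ for the restriction of $u_j$ to block $t$.

The rows of our memory $W^\star$ in block $t$ are
\[
W^t=\frac1{d_td}\sum_{l=1}^nw_l^t\,f(u_l^t)\,v_l^\top,
\]
and its unused rows are zero. The weights start from $w^0\equiv1$. With
$g_{li}=v_l^\top v_i/d$, they are updated by
\begin{align*}
\xi_{j,i}^t&=\one\{\|u_j^t\|^2\le(1+\delta)d\}\,
\frac1{d_t}\sum_{l\ne j}w_l^tg_{li}\langle u_j^t,f(u_l^t)\rangle,\\
w_i^{t+1}&=2\bigl(\TAM_k((\xi_{j,i}^t)_{j\ne i})-\tau_t\bigr)_+
+2\bigl(-\xi_{i,i}^t-\gamma_t\bigr)_+ .
\end{align*}
Thus $\xi^t$ is the cross-talk in round $t$, and $w^{t+1}$ is twice the amount
by which it exceeds its allowance. Given the keys, $w^t$ depends only on the
blocks before $t$.

\begin{proposition}[Repeated repair succeeds above constant $2$]\label{prop:ach}
Let $d^2/(nL)\to c\in(2,\infty)$, and let $v_1,\dots,v_n$ be deterministic keys
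satisfying \textup{(K1)}, \textup{(K2)} and \textup{(K4)}. Suppose that the
target entries are i.i.d.\ and admissible, and that
$\max_j\|u_j\|^2\le(1+o(1))d$ w.h.p. Then $\min_im_i(W^\star)\ge\delta$ w.h.p.
\end{proposition}

\begin{proof}
\emph{Step 1: The errors telescope.}
Let $h_j^t=\langle u_j^t,f(u_j^t)\rangle/d_t$. This is an average of independent
variables with mean one, second moment at most $K^2$ and absolute value at most
$K\sqrt d$. Bernstein's inequality gives
$\P(|h_j^t-1|>\delta)\le2\exp(-d_t/(C\sqrt d))$. Hence w.h.p.\
$|h_j^t-1|\le\delta$ and $\|u_j\|^2\le(1+\delta)d$ for all $j$ and $t$. On this
event,
\[
(u_j^t)^\top W^tv_i=h_j^tw_j^tg_{ji}+\xi_{j,i}^t .
\]
Put $\zeta_t=2\max_i\TAM_k((w_j^t|g_{ji}|)_{j\ne i})$. Since $\TAM_k$ is
monotone and subadditive, and $g_{ii}=1$,
\begin{align}
m_i(W^\star)&\ge\sum_{t=0}^T
\Bigl[(1-\delta)w_i^t-\tfrac12w_i^{t+1}-\tau_t-\gamma_t-\zeta_t\Bigr]\notag\\
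&\ge4\delta-\tfrac12w_i^{T+1}-\sum_{t=0}^T\zeta_t.\label{eq:telescope}
\end{align}
We will show that $w^{T+1}=0$ and $\sum_t\zeta_t=o(1)$ w.h.p. Write
$\|w\|_{(6)}=(n^{-1}\sum_iw_i^6)^{1/6}$. Jensen's inequality gives
$(\TAM_k(x)-\tau)_+^6\le k^{-1}\sum_j(x_j-\tau)_+^6$. If $\E_t$ and $\P_t$
denote expectation and probability given the blocks before $t$, it follows that
\begin{equation}\label{eq:jensen}
\E_t\|w^{t+1}\|_{(6)}^6\le
Ce^L\max_{j\ne i}\E_t(\xi_{j,i}^t-\tau_t)_+^6
+C\max_i\E_t(-\xi_{i,i}^t-\gamma_t)_+^6 .
\end{equation}

\emph{Step 2: The base block.}
Fix $i$ and $j$, possibly equal, and condition on $u_j^0$. Then $\xi_{j,i}^0$ is
a sum of independent centered terms, one for each entry of each $u_l^0$ with
$l\ne j$. Every term is bounded by $2K/\sqrt d$. By (K2),
$\sum_lg_{li}^2=(1+o(1))n/d$, so the total variance is at most
\[
\frac{(1+\delta)^2d}{d_0^2}\sum_lg_{li}^2=\frac{1-\delta+o(1)}{c'L}.
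\]
Since $d^{-1/4}=o(1/L)$, Bernstein's inequality yields
\begin{equation}\label{eq:basetail}
\P(\pm\xi_{j,i}^0>x)\le e^{-c'Lx^2/2},\qquad0\le x\le d^{1/4}.
\end{equation}
Also $|\xi_{j,i}^0|\le Kn\sqrt d$ always, so values beyond $d^{1/4}$ contribute
at most $(Kn\sqrt d)^6e^{-\sqrt d}$ to the sixth moment. Integrating the tail
gives $\E(\pm\xi_{j,i}^0-\tau)_+^6\le Ce^{-c'L\tau^2/2}$ for $0\le\tau\le1$. By
\eqref{eq:jensen},
\begin{equation}\label{eq:firstround}
\E\|w^1\|_{(6)}^6\le Ce^{(1-c'\tau_0^2/2)L}+Ce^{-c'\delta^2L/2}=o(1).
\end{equation}

\emph{Step 3: The repair blocks.}
For a constant $\omega>0$ to be fixed shortly, let
$\mathcal E_t=\{\|w^t\|_{(6)}\le\omega8^{-t}\}$. By \eqref{eq:firstround},
$\mathcal E_1$ holds w.h.p. On $\mathcal E_t$, H\"older's inequality and (K4)
give, for every $i$,
\begin{equation}\label{eq:holder}
\sum_l(w_l^tg_{li})^2\le
n\|w^t\|_{(6)}^2\Bigl(\frac1n\sum_l|g_{li}|^3\Bigr)^{2/3}
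\le C_0^{2/3}\omega^264^{-t}\,\frac nd .
\end{equation}
Condition on the earlier blocks and on $u_j^t$. By Hoeffding's inequality,
$\xi_{j,i}^t$ is sub-Gaussian with variance proxy
\[
\frac{2K^2d}{d_t^2}\sum_l(w_l^tg_{li})^2\le\frac{C\omega^2}{16^tL},
\]
where $C$ does not depend on $\omega$. We can therefore fix $\omega$ so that, on
$\mathcal E_t$,
\begin{equation}\label{eq:repairtail}
\P_t(\pm\xi_{j,i}^t>x\gamma_t)\le\exp(-4^{t+1}Lx^2),\qquad x\ge0.
\end{equation}
Now \eqref{eq:jensen} gives $\E_t\|w^{t+1}\|_{(6)}^6\le Ce^{-4^tL}$ on
$\mathcal E_t$. By Markov's inequality,
\[
\sum_{t=1}^{T-1}\P(\mathcal E_t\setminus\mathcal E_{t+1})
\le C\sum_{t\ge1}8^{6t}e^{-4^tL}=o(1).
\]
Hence $\mathcal E_1,\dots,\mathcal E_T$ all hold w.h.p. In the last round,
\eqref{eq:repairtail} and a union bound give
$\P(\mathcal E_T\cap\{w^{T+1}\ne0\})\le n^2e^{-4^{T+1}L}\le n^{-2}$.

\emph{Step 4: Overlap between keys.}
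By (K1), $\zeta_0=o(1)$. If $4L\ge\log n$, then $T=1$. Taking $x=3$ in
\eqref{eq:basetail} and a union bound show that $\|w^1\|_\infty\le12$ w.h.p., so
(K1) also gives $\zeta_1=o(1)$. If $4L<\log n$, then $k>n^{3/4}$.
Cauchy--Schwarz and \eqref{eq:holder} then give
$\zeta_t\le C8^{-t}\sqrt{n/(dk)}$ for $t\ge1$. In both cases
$\sum_t\zeta_t=o(1)$ w.h.p., and \eqref{eq:telescope} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
We use only that $\E|X|^3+\E|Y|^3<\infty$ and that
\begin{equation}\label{eq:weak}
n\,\P\bigl(\max\{|X|,|Y|\}>\eta(nL)^{1/4}\bigr)\to0
\quad\text{for every fixed }\eta>0.
\end{equation}
With finite fourth moments, the left-hand side is $O(1/L)$.

Write $d_+$ for the given dimension. Fix $c$ with $2<c<\liminf d_+^2/(nL)$ and
let $d=\lfloor\sqrt{cnL}\rfloor$. If $\eta\to0$ slowly enough, \eqref{eq:weak}
shows that a given coordinate is at most $b$ in absolute value in all $n$
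targets w.h.p. Since $\liminf d_+/d>1$, Markov's inequality provides $d$ such
coordinates w.h.p. Keep the first $d$ of them, and do the same for the keys.

Given these choices, the retained vectors are independent and have the original
entry laws conditioned to be bounded. By Lemma~\ref{lem:trunc}(b), all of them
are typical w.h.p. Standardize the targets and rescale the keys. Parts (a) and
(c) of the lemma now supply the hypotheses of Proposition~\ref{prop:ach}.
\end{proof}

\subsection{Impossibility via a spread dual certificate}\label{sec:imp}

Take disjoint sets $\cI$ of queries and $\cJ$ of competitors, of sizes
$N\asymp n$ and $N'\asymp n$. Call $W$ \emph{feasible} if, for each $i\in\cI$,
fewer than $k$ indices $j\in\cJ$ have $s_{j,i}\ge s_{i,i}$. Every memory
witnessing $\LR$ is feasible. Denote its average signal by
\[
\bar s=\bar s(W)=\frac1N\sum_{i\in\cI}s_{i,i}.
\]
For Theorem~\ref{thm:main} we need the next result only when $B$ is a multiple
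of the identity. The general form is used in Section~\ref{sec:tail}.

\begin{proposition}[Signal comparison]\label{prop:cert}
Let $d^2\asymp nL$. Suppose that $(v_i)_{i\in\cI}$ are deterministic keys
satisfying \textup{(K1)--(K3)}, and that the targets in $\cI\cup\cJ$ have
i.i.d.\ admissible entries. Let $B\in\R^{d\times d}$ be deterministic, with
\[
\|B\|_\op\le\log n,\qquad\limsup\frac{d\|B\|_\F^2}{NL}<2.
\]
Then w.h.p.\ every feasible $W$ satisfies
\begin{gather}
\min_{i\in\cI}s_{i,i}>0,\qquad\|W\|_\F\le C\bar s,\label{eq:coercive}\\
\frac1N\sum_{i\in\cI}(Bu_i)^\top Wv_i\le(1+o(1))\,\bar s.\label{eq:compare}
\end{gather}
\end{proposition}

We first construct the certificate. In the rest of the paper's main text,
$i,l,h$ range over $\cI$ and $j$ ranges over $\cJ$ in sums and products.

\begin{lemma}[Spread certificate]\label{lem:array}
Under the hypotheses of Proposition~\ref{prop:cert}, there is a constant
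$\eps>0$ such that w.h.p.\ some array $\lambda_{ij}\ge0$ satisfies, for all $W$,
\begin{gather}
\max_i\sum_j\lambda_{ij}\le1+o(1),\qquad
\max_{i,j}\lambda_{ij}\le\frac{Ce^{-\eps L}}k,\label{eq:C1}\\
\frac1N\sum_{i,j}\lambda_{ij}s_{j,i}
=\frac1N\sum_i(Bu_i)^\top Wv_i+o(\|W\|_\F),\label{eq:C2}\\
\frac1N\sum_{i,j}\lambda_{ij}s_{j,i}^2\le L^3e^{\eps L/2}\|W\|_\F^2.
\label{eq:C3}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: Least-squares centers.}
Set $H=\sum_iv_iv_i^\top$ and $\Pi_{il}=v_i^\top H^{-1}v_l$. The matrix $\Pi$ is
the orthogonal projection of $\R^{\cI}$ onto $\{(z^\top v_i)_i:z\in\R^d\}$. By
(K1) and (K2),
\begin{equation}\label{eq:Pi}
\Pi_{ii}=(1+o(1))\frac dN,\qquad\max_{i\ne l}|\Pi_{il}|=o\Bigl(\frac dN\Bigr).
\end{equation}
Define $y_i=\sum_l\Pi_{il}u_l$ and $x_i=By_i$. Since $\sum_i\Pi_{il}v_i=v_l$,
\begin{equation}\label{eq:reproduce}
\sum_iy_iv_i^\top=\sum_iu_iv_i^\top .
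\end{equation}
The coordinate $y_{ia}$ is a sum of independent centered terms bounded by
$2d^{3/2}/N\le CL/\sqrt d$, with total variance $\Pi_{ii}\le CL/d$. Bernstein's
inequality gives, for each fixed $p$,
\begin{equation}\label{eq:ymoment}
(\E|y_{ia}|^p)^{1/p}\le C_pL/\sqrt d .
\end{equation}
The vectors $y_i$ and $y_i\pm y_l$ have independent coordinates, and
$\|B^\top B\|_\F\le\sqrt d\log^2n$. By Whittle's inequalities
\eqref{eq:whittle} and polarization, the variables $x_{ia}$ and
$x_i^\top x_l-\|B\|_\F^2\Pi_{il}$ have $p$th absolute moments at most
$C_p(\log^4n/\sqrt d)^p$. Take $p$ large, and use Markov's inequality, a union
bound and \eqref{eq:Pi}. For some fixed $\eps\in(0,1/5)$ we obtain, w.h.p.,
\begin{equation}\label{eq:centers}
\max_i\|x_i\|_\infty\le d^{-1/4},\qquad
\max_i\|x_i\|^2\le2(1-5\eps)L,\qquad
\max_{i\ne l}|x_i^\top x_l|=o(L).
\end{equation}
From now on we condition on targets in $\cI$ for which \eqref{eq:centers} holds.

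\emph{Step 2: Tilting a competitor.}
Let $u$ have the law of a target in $\cJ$, with entry law $Z$. Take $f$ from
Lemma~\ref{lem:clip} with $\delta=\eps$, and define
\[
p_i(u)=\prod_{a=1}^d\bigl(1+x_{ia}f(u_a)\bigr).
\]
Each factor is $1+o(1)$ and has mean one. Thus $p_i$ is the density of a product
probability measure $\P_i$ with respect to the law of $u$. Because
$\E[Zf(Z)]=1$ and each factor is at most two,
\begin{equation}\label{eq:tilt}
\E_iu=x_i,\qquad\E_i\|u\|^2\le2d,\qquad
\E_i[uu^\top]\preceq2I_d+x_ix_i^\top\preceq3LI_d.
\end{equation}
For $i\ne l$, \eqref{eq:centers} gives
\begin{equation}\label{eq:pair}
\E[p_ip_l]=\prod_a\bigl(1+x_{ia}x_{la}\E f(Z)^2\bigr)\le e^{o(L)},\qquad
\E[\|u\|^2p_ip_l]\le2de^{o(L)}.
\end{equation}
The second bound holds because $p_ip_l/\E[p_ip_l]$ is again a product density
with factors at most two.

Taylor's formula for $(1+t)^{1+\eps}$ on $|t|\le Kd^{-1/4}$ shows that
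\[
\E_i[p_i^\eps]=\prod_a\E\bigl(1+x_{ia}f(Z)\bigr)^{1+\eps}
\le\exp\Bigl(\frac\eps2(1+\eps)^3\|x_i\|^2\Bigr)\le e^{\eps(1-2\eps)L}.
\]
Hence $\P_i(p_i>e^{(1-\eps)L})\le e^{-\eps^2L}$. This is where the constant $2$
enters. Define
\[
\tilde p_i=p_i\one\{p_i\le e^{(1-\eps)L}\},\qquad
q_i=\tilde p_i\,\one\Bigl\{\sum_l\tilde p_l\le Ne^{\eps L/4},\
\|u\|^2\le de^{\eps L/4}\Bigr\}.
\]
By \eqref{eq:pair} and $e^L\le n$, we have
$\E[\tilde p_i\sum_l\tilde p_l]\le Ne^{o(L)}$. Markov's inequality and
\eqref{eq:tilt} show that $q_i=p_i\one_{G_i}$ for an event $G_i$ with
\[
\P_i(G_i^c)\le e^{-\eps^2L}+e^{-\eps L/4+o(L)}=o(1/L).
\]
Applying Cauchy--Schwarz in each unit direction gives
\begin{equation}\label{eq:bias}
\|\E[q_i(u)u]-x_i\|\le\bigl(3L\,\P_i(G_i^c)\bigr)^{1/2}=o(1).
\end{equation}

\emph{Step 3: The array and its first moment.}
Set $\lambda_{ij}=q_i(u_j)/N'$. Then
$\lambda_{ij}\le e^{(1-\eps)L}/N'$, which is at most $Ce^{-\eps L}/k$ and at most
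$Cn^{-\eps}$. For fixed $i$ these entries are independent, and their sum has
mean at most one. By Bernstein's inequality the sum exceeds $1+n^{-\eps/3}$ with
probability at most $\exp(-n^{\eps/3}/C)$. This proves \eqref{eq:C1}.

Let $M=N^{-1}\sum_{i,j}\lambda_{ij}u_jv_i^\top$. By (K2),
$\sum_l|v_i^\top v_l|\le N\sqrt{2d}$. Independence over $j$, \eqref{eq:tilt} and
\eqref{eq:pair} give
\begin{align*}
\E\|M-\E M\|_\F^2
&\le\frac1{N'N^2}\sum_{i,l}\E[\|u\|^2q_iq_l]\,|v_i^\top v_l|\\
&\le\frac{Cd^2e^{(1-\eps)L}}{n^2}+\frac{Cd^{3/2}e^{o(L)}}n
\le CLn^{-\eps}+n^{-1/4+o(1)}.
\end{align*}
So $\|M-\E M\|_\F=o(1)$ w.h.p. Condition (K2) also gives
$N^{-1}\sum_i\|Wv_i\|\le2\|W\|_\F$. Therefore \eqref{eq:bias} implies
$\langle\E M,W\rangle=N^{-1}\sum_ix_i^\top Wv_i+o(\|W\|_\F)$. Together with
\eqref{eq:reproduce}, this proves \eqref{eq:C2}.

\emph{Step 4: The second moment.}
The left-hand side of \eqref{eq:C3} is the quadratic form, at the vectorization
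of $W$, of
\[
\Gamma=\sum_j\Gamma_j,\qquad
\Gamma_j=\frac1{N'}\Bigl(\frac1N\sum_iq_i(u_j)v_iv_i^\top\Bigr)
\otimes u_ju_j^\top .
\]
The summands are independent and positive semidefinite. By \eqref{eq:tilt} and
(K2), $\|\E\Gamma\|_\op\le6L$. The norm of the first tensor factor can be
bounded either by its trace or by using $q_i\le e^L$ and (K2). The definition of
$q_i$ then gives
\[
\|\Gamma_j\|_\op\le R:=\frac{de^{\eps L/4}}{N'}\min\{de^{\eps L/4},2e^L\}.
\]
If $4L\ge\log n$, the first option yields $R\log(d^2)\le CL^2e^{\eps L/2}$.
Otherwise the second yields $R\le2dn^{5/16}/N'$, so that $R\log(d^2)=o(1)$. The
matrix Chernoff bound \eqref{eq:chernoff} gives
$\E\|\Gamma\|_\op\le CL^2e^{\eps L/2}$. Markov's inequality proves
\eqref{eq:C3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Work on the events of Lemmas~\ref{lem:trunc}(d) and~\ref{lem:array}, and let $W$
be feasible. Since $k<c_1N'$, each query $i$ beats some competitor whose score
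is at least $c_1\|Wv_i\|$. Thus $s_{i,i}>c_1\|Wv_i\|$. If $W_a$ denotes row $a$
of $W$, Cauchy--Schwarz and (K3) give
\[
\|W\|_\F\cdot\frac1N\sum_i\|Wv_i\|
\ge\sum_a\|W_a\|\cdot\frac1N\sum_i|W_av_i|\ge c_0\|W\|_\F^2 .
\]
This proves \eqref{eq:coercive}.

Let $\mathcal B=\{(i,j)\in\cI\times\cJ:s_{j,i}\ge s_{i,i}\}$ be the set of
conceded comparisons. It has at most $Nk$ elements, so
$N^{-1}\sum_{\mathcal B}\lambda_{ij}\le Ce^{-\eps L}$ by \eqref{eq:C1}. Outside
$\mathcal B$ we bound $s_{j,i}$ by $s_{i,i}>0$. On $\mathcal B$ we use
Cauchy--Schwarz and \eqref{eq:C3}. The result is
\[
\frac1N\sum_{i,j}\lambda_{ij}s_{j,i}
\le(1+o(1))\bar s+CL^{3/2}e^{-\eps L/4}\|W\|_\F .
\]
Now \eqref{eq:C2} and \eqref{eq:coercive} give \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
By monotonicity in $d$, assume that $d^2/(nL)\to c\in(0,2)$. Choose $\theta>1$
and $\beta\in(0,1)$ with $\theta^2c/\beta<2$. Call an index \emph{clean} if its
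target is bounded and its key is typical. By Lemma~\ref{lem:trunc}(a), w.h.p.\
all but $o(n)$ indices are clean. Condition on the set of clean indices. Let
$\cI$ consist of the first $\lfloor\beta n\rfloor$ of them and $\cJ$ of the
rest.

Standardize the targets and rescale the keys. By Lemma~\ref{lem:trunc},
Proposition~\ref{prop:cert} applies with $B=\theta I_d$. Hence w.h.p.\ any
feasible $W$ would satisfy $\bar s>0$ and $\theta\bar s\le(1+o(1))\bar s$, which
is impossible.
\end{proof}

\section{Heavy tails: the boundary of universality}\label{sec:tail}

The construction above discards every coordinate in which some target has an
entry of order $\sqrt d$. This costs nothing as long as such coordinates are
rare. We now show that, once they form a positive fraction, the constant $2$
can fail for every memory.

\begin{theorem}[Exact tail condition]\label{thm:tail}
Let $X$ and $Y$ have the same law, with mean zero and variance one. Fix
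$\vartheta\in[0,1/2)$ and let $k=\lceil n^\vartheta\rceil$. Consider the
condition
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}\frac{t^4\,\P(|X|>t)}{\log t}=0 .
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \eqref{eq:tail} holds, then $\P(\TR)\to1$ along every sequence
$n,d\to\infty$ with $\liminf d^2/(nL)>2$.
\item If \eqref{eq:tail} fails, there are $c>2$ and a sequence $n,d\to\infty$
with $d^2/(nL)\to c$ along which $\P(\LR)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tail}\textup{(i)}]
Condition \eqref{eq:tail} implies a finite third moment. Since $L\asymp\log n$,
it also implies \eqref{eq:weak}. These were the only moment and tail hypotheses
used in the proof of Theorem~\ref{thm:main}(i).
\end{proof}

The proof of (ii) has two parts. We first find a linear number of competitors
with one very large entry each, and show that a feasible memory must draw a
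definite share of its signal from their directions. We then show that the
comparisons with these competitors force that share to be smaller.

\subsection{Spiked competitors}

Assume that \eqref{eq:tail} fails. Put $\eps_1=(1-2\vartheta)/100$, and let
$c_0$ be the constant from Lemma~\ref{lem:trunc}(c). We choose the dimension $d$
and a spike height $A$ in one of two ways.
\begin{description}
\item[Case 1: $\E|X|^3=\infty$.] Then $\P(|X|>t)\ge t^{-7/2}$ along some
sequence $t\to\infty$. Set $d=\lfloor t^{20/11}\rfloor$ and $A=d^{1/20}$.
\item[Case 2: $\E|X|^3<\infty$.] For some $c_2>0$, we have
$\P(|X|>t)\ge c_2t^{-4}\log t$ along a sequence $t\to\infty$. Set
$A=500(1+2/c_0)/\eps_1$ and $d=\lfloor t^2/A^2\rfloor$.
\end{description}
For a constant $c\in(2,3]$, choose $n$ so that $d^2/(nL)\to c$. In both cases
$A\sqrt d\le t$. The quantity $n\P(|X|>A\sqrt d)$ is at least $d^{3/40+o(1)}$ in
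Case~1, and at least $c_2/(12A^4)-o(1)$ in Case~2. So there is a constant
$\rho\in(0,1/8]$, not depending on $c$, with
\begin{equation}\label{eq:spikerate}
n\,\P(|X|>A\sqrt d)\ge8\rho .
\end{equation}
Since $(1+\rho/8)^2(1-\rho/2)<1$, we can now fix $c\in(2,3]$ and
$\beta\in[3/4,1)$ such that
\begin{equation}\label{eq:choice}
(1+\rho/8)^2(1-\rho/2)\,c/\beta<2 .
\end{equation}

Call a target $u$ a \emph{spike at $a$} if $|u_a|>A\sqrt d$ and
$\sum_{a'\ne a}u_{a'}^2\le2d$. These events are disjoint for different $a$. By
\eqref{eq:spikerate} and the law of large numbers, each has probability
$p\ge4\rho/n$. A given coordinate therefore carries a spike with probability
$1-(1-p)^n\ge2\rho$. These events are negatively correlated for two different
coordinates, because $(1-2p)^n\le(1-p)^{2n}$. By Chebyshev's inequality, w.h.p.\
at least $\rho d$ coordinates carry a spike.

Define clean indices as in Section~\ref{sec:imp}, except that in Case~2 we cut
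off the target entries at $d^{2/5}$ instead of $b$. The finite third moment
gives $d\,\P(|X|>d^{2/5})=O(d^{-1/5})$ and $\mu=O(d^{-4/5})$ for this cutoff. So
almost all indices are still clean, and their standardized target entries are
admissible and bounded by $2d^{2/5}$.

Condition on the type of every index: clean, a spike at a specified coordinate,
or neither. The pairs $(u_i,v_i)$ remain independent. Using only the types,
split the clean indices into $\cI$ and $\cJ$ with $N=\lfloor\beta n\rfloor$.
Likewise choose a set $S$ of $\lceil\rho d\rceil$ coordinates and a spike
$u_{j(a)}$ at each $a\in S$. Note that $d^2/N\le5\log n$. Standardize all targets
and rescale the keys in $\cI$. These keys satisfy (K1)--(K3) w.h.p., and in
Case~2 also (K4).

After standardization, $|u_{j(a),a}|\ge A\sqrt d/2$. The other entries of
$u_{j(a)}$ form a vector of squared norm at most $3d$. Its second moment matrix
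is at most three times the identity, since it was conditioned on an event of
probability $1-o(1)$. With $e_a$ the $a$th basis vector, write
\[
\hat u_a=\frac{u_{j(a)}}{|u_{j(a),a}|}=\varsigma_ae_a+\hat u_a',\qquad
Q=\sum_{a\in S}\varsigma_a\hat u_ae_a^\top,
\]
where $\varsigma_a\in\{\pm1\}$ and $\hat u_a'\perp e_a$. Then
$\|\hat u_a'\|^2\le12/A^2\le1/2$ and
$\sum_a\E[\hat u_a'\hat u_a'^\top]\preceq I_d$. By \eqref{eq:chernoff},
$\E\|Q\|_\op^2\le C\log n$. Column $a$ of $I_d-Q$ is $-\varsigma_a\hat u_a'$ for
$a\in S$ and $e_a$ otherwise. Hence, w.h.p.,
\[
\|Q\|_\op\le\tfrac13\log n,\qquad\|I_d-Q\|_\F^2\le(1-\rho/2)d .
\]

Condition on the spikes and the keys. By \eqref{eq:choice},
Proposition~\ref{prop:cert} applies with $B=(1+\rho/8)(I_d-Q)$. Since
$(1+\rho/8)^{-1}\le1-\rho/9$, w.h.p.\ every $W$ witnessing $\LR$ satisfies
\eqref{eq:coercive} and
\begin{equation}\label{eq:lower}
\Delta:=\frac1N\sum_i(Qu_i)^\top Wv_i\ge\Bigl(\frac\rho9-o(1)\Bigr)\bar s .
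\end{equation}

\subsection{The signal in the spiked directions}

\begin{proof}[Proof of Theorem~\ref{thm:tail}\textup{(ii)}]
We show that \eqref{eq:lower} is impossible on an event of probability
$1-o(1)$ that does not depend on $W$. Let $W$ witness $\LR$, and put
$z_a=W^\top\hat u_a$ for $a\in S$. With $\Pi$ and $y_i$ as in
Lemma~\ref{lem:array}, equations \eqref{eq:reproduce} and \eqref{eq:coercive}
give
\begin{equation}\label{eq:Delta}
\Delta=\frac1N\sum_{a\in S}\sum_i\varsigma_ay_{ia}\,z_a^\top v_i,\qquad
\sum_{a\in S}\|z_a\|^2=\|W^\top Q\|_\F^2\le C\bar s^2\log^2n .
\end{equation}

\emph{Step 1: Comparisons with the spikes.}
Suppose that an array $(\nu_{ai})$ satisfies
\begin{equation}\label{eq:nu}
0\le\nu_{ai}\le n^{\eps_1},\qquad\sum_{a\in S}\nu_{ai}\le2|S|
\qquad(a\in S,\ i\in\cI).
\end{equation}
For each $i$, all but at most $k$ of the indices $a\in S$ have
$s_{j(a),i}<s_{i,i}$, and hence $(z_a^\top v_i)_+\le2s_{i,i}/(A\sqrt d)$. Over
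the remaining indices, the sum of $|z_a^\top v_i|$ is at most
$\sqrt k\,(\sum_a(z_a^\top v_i)^2)^{1/2}$. Average over $i$, and use (K2),
\eqref{eq:Delta} and $\sqrt{k/d}\le2n^{-25\eps_1}$. This gives
\begin{equation}\label{eq:spikebound}
\frac1N\sum_{a,i}\nu_{ai}(z_a^\top v_i)_+
\le\Bigl(\frac{5\rho}A+n^{-\eps_1}\Bigr)\sqrt d\,\bar s .
\end{equation}
Taking $\nu\equiv1$ and applying (K3), we find
\begin{equation}\label{eq:zsum}
\sum_{a\in S}\|z_a\|\le\frac1{c_0}\Bigl(\frac{5\rho}A+n^{-\eps_1}\Bigr)
\sqrt d\,\bar s .
\end{equation}

This settles Case~1. Indeed, \eqref{eq:ymoment} gives
$\max_{i,a}|y_{ia}|\le n^{\eps_1/2}/\sqrt d$ w.h.p., and
$A\ge n^{1/40}\ge n^{\eps_1}$. By \eqref{eq:Delta}, (K2) and \eqref{eq:zsum},
\[
\Delta\le2n^{\eps_1/2}d^{-1/2}\sum_a\|z_a\|=o(\bar s),
\]
contradicting \eqref{eq:lower}. We assume Case~2 from now on.

\emph{Step 2: A second Riesz product.}
Let $\kappa=\eps_1\sqrt d/10$ and define $\nu_{ai}$ and $R_{ai}$ by
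\[
\nu_{ai}=\prod_l\bigl(1+\kappa\varsigma_a\Pi_{il}u_{la}\bigr)
=1+\kappa\varsigma_ay_{ia}+R_{ai}.
\]
We have $|\Pi_{il}u_{la}|\le4d^{7/5}/N=d^{-3/5+o(1)}$, so every factor is
positive. The variance of $y_{ia}$ is at most $2d/N\le10\log n/d$. Bernstein's
inequality and a union bound give $\max_{i,a}|y_{ia}|\le10\log n/\sqrt d$ w.h.p.
On this event, $\nu_{ai}\le e^{\kappa|y_{ia}|}\le n^{\eps_1}$.

For fixed $i$, the variables $\min\{\nu_{ai},n^{\eps_1}\}$, $a\in S$, are
independent with means at most one. By Hoeffding's inequality, their sum exceeds
$2|S|$ with probability at most $\exp(-2|S|n^{-2\eps_1})$. Thus \eqref{eq:nu}
holds w.h.p.

\emph{Step 3: The nonlinear terms are nearly orthogonal to the keys.}
Fix $i,l$ and put $\pi_h=\kappa^2\Pi_{ih}\Pi_{lh}$ and
$\pi=\sum_h\pi_h=\kappa^2\Pi_{il}$. Distinct multilinear monomials in the
variables $(u_{ha})_h$ are orthonormal, so
\[
\E[R_{ai}R_{al}]=\prod_h(1+\pi_h)-1-\pi .
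\]
By Cauchy--Schwarz and \eqref{eq:Pi},
$\sum_h|\pi_h|\le2\kappa^2d/N\le\eps_1\log n$ and
$\max_h|\pi_h|\le d^{-1+o(1)}$. The product therefore equals
$e^\pi(1+O(d^{-1+o(1)}))$, and
\[
|\E[R_{ai}R_{al}]|\le n^{\eps_1}\bigl(\kappa^4\Pi_{il}^2+d^{-1+o(1)}\bigr).
\]
Condition (K4) with $z=H^{-1}v_i$ gives $\sum_l|\Pi_{il}|^3\le Cd^{3/2}/N^2$.
Also $\sum_l|\Pi_{il}|\le\sqrt{N\Pi_{ii}}\le\sqrt{2d}$. For
$R_a=(R_{ai})_{i\in\cI}$, it follows that
\[
\frac1N\E\|\Pi R_a\|^2=\frac1N\sum_{i,l}\Pi_{il}\E[R_{ai}R_{al}]
\le n^{\eps_1}d^{-1/2+o(1)}\le n^{-1/5}.
\]
So $\sum_{a\in S}\|\Pi R_a\|^2\le Ndn^{-1/6}$ w.h.p. The vector
$(z_a^\top v_i)_i$ lies in the range of $\Pi$ and has squared norm at most
$2N\|z_a\|^2$. Cauchy--Schwarz and \eqref{eq:Delta} now yield
\begin{equation}\label{eq:remainder}
\Bigl|\frac1N\sum_{a,i}R_{ai}z_a^\top v_i\Bigr|
\le Cn^{-1/12}(\log n)\sqrt d\,\bar s .
\end{equation}

\emph{Step 4: Combine.}
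By \eqref{eq:Delta},
$\kappa\Delta=N^{-1}\sum_{a,i}(\nu_{ai}-1-R_{ai})z_a^\top v_i$. The first of the
three terms is bounded by \eqref{eq:spikebound}. By (K2), the second is at most
$2\sum_a\|z_a\|$, which is bounded by \eqref{eq:zsum}. The third is bounded by
\eqref{eq:remainder}. Our choice of $A$ gives
\[
\Delta\le\Bigl(\frac{50(1+2/c_0)}{\eps_1A}\,\rho+o(1)\Bigr)\bar s
=\Bigl(\frac\rho{10}+o(1)\Bigr)\bar s .
\]
Since $\bar s>0$, this contradicts \eqref{eq:lower}.
\end{proof}

\section{Conclusion}

To leading order, a linear memory needs $2\log(n/k)$ parameters per association
to narrow $n$ candidates down to $k=o(n)$. The number is the same for the rank
criterion and for TAM, and for all centered entry laws with a finite fourth
moment. No fixed law of finite variance lowers it. For top-1 retrieval with a
common entry law, condition \eqref{eq:tail} identifies exactly the laws that
attain it.

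Our results concern the leading term, and do not address the second-order
correction conjectured in \cite{BKNLL26}. We have not determined the capacity
when \eqref{eq:tail} fails. The optimal tail condition also remains open for
$k\ge\sqrt n$, where a list may be long enough to absorb the spiked competitors.

\subsection*{Disclosure of AI Assistance}

The proofs and text of this paper were produced by an AI model.

\begin{thebibliography}{99}\small

\bibitem{ALS22}
E.~Abbe, S.~Li, and A.~Sly.
Binary perceptron: efficient algorithms can find solutions in a rare
well-connected cluster. In \emph{STOC}, 2022.

\bibitem{BKNLL26}
N.~Barnfield, J.~Kim, E.~Nichani, J.~D. Lee, and Y.~M. Lu.
Sharp capacity thresholds in linear associative memory: from top-1 retrieval to
tail-average learning. arXiv:2605.05189, version dated August 19, 2026.

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
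\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CDB24}
V.~Cabannes, E.~Dohmatob, and A.~Bietti.
Scaling laws for associative memories. In \emph{ICLR}, 2024.

\bibitem{Cov65}
T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities with
applications in pattern recognition.
\emph{IEEE Trans. Electron. Comput.}, 14:326--334, 1965.

\bibitem{GKLSZ22}
F.~Gerace, F.~Krzakala, B.~Loureiro, L.~Stephan, and L.~Zdeborov\'a.
Gaussian universality of perceptrons with random labels. arXiv:2205.13303, 2022.

\bibitem{GGM26}
A.~Giorlandino, S.~Goldt, and A.~Maillard.
Factual recall in linear associative memories: sharp asymptotics and mechanistic
insights. arXiv:2605.10795, 2026.

\bibitem{GR07}
O.~Gu\'edon and M.~Rudelson.
$L_p$-moments of random vectors via majorizing measures.
\emph{Adv. Math.}, 208:798--823, 2007. Numbering as in arXiv:math/0507023.

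\bibitem{HV93}
T.~S. Han and S.~Verd\'u.
Approximation theory of output statistics.
\emph{IEEE Trans. Inform. Theory}, 39:752--772, 1993.

\bibitem{KR98}
J.~H. Kim and J.~R. Roche.
Covering cubes by random half cubes, with applications to binary neural
networks. \emph{J. Comput. System Sci.}, 56:223--252, 1998.

\bibitem{KS26}
F.~Koehler and Y.~Sohn.
Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.

\bibitem{Koh72}
T.~Kohonen.
Correlation matrix memories. \emph{IEEE Trans. Comput.}, 21:353--359, 1972.

\bibitem{KM15}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration.
\emph{Int. Math. Res. Not.}, 2015(23):12991--13008, 2015.

\bibitem{LIA26}
H.~Lee, A.~P. Iman, and C.~W. Ahn.
Above the critical load: maximizing factual recall in a saturated linear
associative memory. arXiv:2612.00075, 2026.

\bibitem{LY14}
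J.~O. Lee and J.~Yin.
A necessary and sufficient condition for edge universality of Wigner matrices.
\emph{Duke Math. J.}, 163:117--173, 2014.

\bibitem{NLB25}
E.~Nichani, J.~D. Lee, and A.~Bietti.
Understanding factual recall in transformers via associative memories.
In \emph{ICLR}, 2025.

\bibitem{Tro15}
J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.

\bibitem{Whi60}
P.~Whittle.
Bounds for the moments of linear and quadratic forms in independent variables.
\emph{Theory Probab. Appl.}, 5:302--305, 1960.

\end{thebibliography}

\appendix

\section{Concentration inequalities}\label{app:tools}

Hoeffding's and Khintchine's inequalities, symmetrization and contraction are
used in their textbook forms \cite{BLM13}. We also use the following results.

\paragraph{Bernstein and Bennett \cite[Chapter~2]{BLM13}.}
Let $\Sigma$ be a sum of independent centered variables bounded by $M$ in
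absolute value, with total variance at most $V$. For $x>0$,
\begin{equation}\label{eq:bennett}
\P(\Sigma\ge x)\le\min\Bigl\{\exp\Bigl(-\frac{x^2}{2(V+Mx/3)}\Bigr),\
\Bigl(\frac{eV}{Mx}\Bigr)^{x/M}\Bigr\}.
\end{equation}

\paragraph{Linear and quadratic forms \cite{Whi60}.}
Let $y$ have independent centered coordinates and let $p\ge2$. For every
deterministic vector $z$ and matrix $D$,
\begin{equation}\label{eq:whittle}
\begin{aligned}
\E|z^\top y|^p&\le C_p\|z\|^p\max_a\E|y_a|^p,\\
\E\bigl|y^\top Dy-\E[y^\top Dy]\bigr|^p&\le C_p\|D\|_\F^p\max_a\E|y_a|^{2p}.
\end{aligned}
\end{equation}

\paragraph{Matrix Chernoff \cite[Theorem~5.1.1]{Tro15}.}
If $\Gamma$ is a sum of independent positive semidefinite $m\times m$ matrices,
each of norm at most $R$, then
\begin{equation}\label{eq:chernoff}
\E\|\Gamma\|_\op\le(e-1)\|\E\Gamma\|_\op+R\log m .
\end{equation}

\paragraph{Empirical moments \cite[Theorem~3]{GR07}.}
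Let $v,v_1,\dots,v_N$ be i.i.d.\ in $\R^d$ with $\|v\|^2\le2d$, and let $p\ge2$.
With $\alpha^2=C_pd^{p/2}(\log N)/N$,
\begin{equation}\label{eq:GR}
\E\sup_{\|z\|\le1}\Bigl|\frac1N\sum_i|z^\top v_i|^p-\E|z^\top v|^p\Bigr|
\le\alpha^2+\alpha\sup_{\|z\|\le1}\bigl(\E|z^\top v|^p\bigr)^{1/2}.
\end{equation}

\section{Proof of the truncation lemma}\label{app:trunc}

Choose $\eta\to0$ so slowly that $\eta\ge1/\log n$,
\[
\E[X^2;|X|>b]+\E[Y^2;|Y|>b]=o(\eta^2),
\]
and the squared norm of a given key or target lies in $[(1-2\eta)d,(1+2\eta)d]$
w.h.p. This is possible by dominated convergence and the law of large numbers.
Any more slowly vanishing sequence works too.

\paragraph{Part (a).}
We have $d\,\P(|X|>b)\le\eta^{-2}\E[X^2;|X|>b]=o(1)$, so a target is typical
w.h.p. Since $\E X=0$, we have $|\mu|\le2\E[X^2;|X|>b]/b=o(d^{-1/2})$. Moreover
$\E X_b^2=1+o(\eta^2)$. These facts give admissibility. The same estimates hold
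for $Y$.

\paragraph{Part (b).}
A finite third moment gives $\E X_b^4\le Cb$. Apply the second bound in
\eqref{eq:bennett} to the centered squares of the entries and to their
negatives, with $M=b^2$, $V=Cdb$ and $x=\eta d$. The probability of being
atypical is at most $2(C/(\eta^2\sqrt d))^{1/\eta}$. This decays faster than any
power of $n$. The proof for keys is the same.

\paragraph{Part (c), conditions (K1), (K2) and (K4).}
Rescaling multiplies each typical key by $1+O(\eta)$, so it suffices to prove
the estimates before rescaling.

Fix a typical $v_i$ and let $v_l$ be conditioned to be bounded. The mean of
$v_i^\top v_l$ is $o(\sqrt d)$. By \eqref{eq:bennett} with $M=2b^2$, $V=Cd$ and
$x=\eta d$, a deviation of $\eta d$ from this mean has probability at most
$2(C/(\eta^3d))^{1/(2\eta)}$. Conditioning further on $v_l$ being typical at
most doubles the bound. A union bound over pairs proves (K1).

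Next let $v$ be an unconditioned key and $G$ the event that it is typical. Given
$\eps>0$, write $Y=Y'+Y''$, where both terms are centered functions of $Y$, the
first is bounded, and $\E(Y'')^2\le\eps$. Decompose $v=v'+v''$ accordingly. For
unit $z$,
\[
\E[(z^\top v)^2\one_{G^c}]\le
2\bigl(\E(z^\top v')^4\bigr)^{1/2}\P(G^c)^{1/2}+2\eps=2\eps+o(1),
\]
uniformly in $z$ by \eqref{eq:whittle}. Since $\eps$ is arbitrary,
$\|\E[vv^\top\mid G]-I_d\|_\op\to0$. By \eqref{eq:scale}, the parameter $\alpha$
in \eqref{eq:GR} tends to zero for $p=2$ and for $p=3$. The case $p=2$ proves
(K2). If $\E|Y|^3<\infty$, then \eqref{eq:whittle} gives
$\E[|z^\top v|^3\mid G]\le C$ for unit $z$, and the case $p=3$ proves (K4).

\paragraph{Part (d) and condition (K3).}
Let $u$ have i.i.d.\ admissible entries and let $\|z\|=1$. By centering,
symmetrization, Jensen's inequality and Khintchine's inequality,
\[
\E(z^\top u)_+=\tfrac12\E|z^\top u|
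\ge\tfrac14\E|Z|\cdot\E\Bigl|\sum_a\epsilon_az_a\Bigr|\ge c_3 .
\]
Here the $\epsilon_a$ are independent uniform signs, and $c_3>0$ depends only on
$\E|X|=\lim\E|Z|$. Put $\phi(t)=\min\{t_+,2/c_3\}$. Since
$\phi(t)\ge t_+-c_3t^2/2$, we have $\E\phi(z^\top u)\ge c_3/2$. The function
$\phi$ is $1$-Lipschitz and vanishes at zero, so symmetrization and contraction
give
\[
\E\sup_{\|z\|=1}\Bigl|\frac1{N'}\sum_j\phi(z^\top u_j)-\E\phi(z^\top u)\Bigr|
\le\frac4{N'}\E\Bigl\|\sum_j\epsilon_ju_j\Bigr\|\le C\sqrt{d/N'}=o(1).
\]
Thus w.h.p.\ the empirical mean of $\phi(z^\top u_j)$ is at least $c_3/3$ for
every unit $z$. As $\phi\le2/c_3$, a fraction at least $c_3^2/12$ of the indices
have $z^\top u_j\ge c_3/6$. This proves (d).

The same lower bound on $\E\phi$ holds for an unconditioned key, with a constant
depending only on $\E|Y|$. Conditioning on $G$ changes that expectation by
$o(1)$. The last display also applies to independent typical keys, since their
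squared norms are at most $2d$. As $t_+\ge\phi(t)$, condition (K3) follows.
\qed

\end{document}
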